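# A Sharp Logarithmic Condition for Halpern's Iteration of Asymptotically Nonexpansive Mappings, and a Counterexample for Schu's Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a self-mapping of a closed convex set that has a fixed point, and let $T^n$ be $(1+\theta_n)$-Lipschitz with $\theta_n\downarrow0$. Convergence theorems for Halpern's iteration with steps $\alpha_n$ customarily assume $\theta_n=o(\alpha_n)$. We show that an exponentially weaker condition suffices. In a uniformly smooth and $p$-uniformly convex Banach space, under the usual step and asymptotic regularity assumptions, the iterates converge strongly to the expected fixed point whenever $\theta_n\log^p(1/\alpha_n)\to0$. In Hilbert spaces and in $L^r$, $1<r<\infty$, the exponent can be taken to be $2$. For $\alpha_n=(n+1)^{-a}$, an example in $\mathbf R^3$ shows that the condition with exponent $2$ is sharp. We also study the hypothesis $\sum\theta_n<\infty$ for Schu's iteration in Hilbert space. It can be relaxed for vanishing weights, and for weight $1/2$ on bounded sets under a quantitative regularity assumption. It cannot be deleted, even on compact sets, which answers a question of Tan and Xu.

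**Keywords:** asymptotically nonexpansive mapping; Halpern iteration; modified Mann iteration; $p$-uniformly convex space; logarithmic spiral

**MSC:** 47H09; 47H10; 47J26; 46B20

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Following Goebel and Kirk [2], a mapping $T:C\to C$ is *asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1,\tag{1.1}$$
where $\theta_n\to0$. We always take $\{\theta_n\}$ to be nonincreasing, as we may by passing to suprema of tails. We write $F=\mathrm{Fix}(T)$ and assume $F\ne\emptyset$. Two schemes underlie much of the literature on these mappings.

**Algorithm 1.1** (Schu [3,4]). Given $x_1\in C$ and $\{\beta_n\}\subset[0,1]$, put
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T^nx_n.$$

For weights bounded away from $0$ and $1$, Schu proved convergence theorems under the hypothesis $\sum\theta_n<\infty$. Tan and Xu [5] extended his weak convergence theorem and asked whether it remains valid when this series diverges.

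**Algorithm 1.2** (of Halpern type [6]). Given $u,x_1\in C$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, put
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n.$$

Here the standard hypothesis is $\theta_n/\alpha_n\to0$, together with some form of asymptotic regularity. It goes back to the implicit scheme of Lim and Xu [7]; see also [8]. The expected limit is $Qu$, where $Q$ is the sunny nonexpansive retraction onto $F$. In Hilbert space, $Q$ is the metric projection.

Recently, Ceng et al. [1] combined schemes of both types with extragradient steps, for a pair of variational inequalities and Bregman relatively asymptotically nonexpansive mappings. Their weak convergence theorem assumes $\sum\theta_n<\infty$ for one of the mappings, and their strong convergence theorem assumes $\theta_n/\alpha_n\to0$. Both also assume regularity of the form $T^{n+1}x_n-T^nx_n\to0$.

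In all these proofs, the rate hypothesis pays for a factor $1+\theta_n$ lost at every step. One can avoid it by changing the method, for instance by using Cesàro means [9], hybrid projections [10], or small steps $1-\beta_n$. This article asks what the two basic schemes themselves require. For mappings satisfying (1.1), we prove the following.

1. In a uniformly smooth and $p$-uniformly convex space, Algorithm 1.2 converges strongly to $Qu$ if $T^{n+1}x_n-T^nx_n\to0$ and $\theta_n\log^p(1/\alpha_n)\to0$ (Theorem 3.3). In Hilbert spaces and in $L^r$, $1<r<\infty$, the exponent is $2$. For $\alpha_n=1/(n+1)$, this replaces $\theta_n=o(1/n)$ by $\theta_n=o(1/\log^2n)$.
2. For $\alpha_n=(n+1)^{-a}$, the last condition cannot be weakened to $\theta_n\le\varepsilon/\log^2n$ for any $\varepsilon>0$, even in $\mathbf R^3$ (Theorem 4.1).
3. In Hilbert space, Algorithm 1.1 converges weakly for many nonsummable $\{\theta_n\}$. One case is $\beta_n=1/(n+1)$ with $\theta_n=O(\log^{-3-\varepsilon}n)$ (Theorem 3.1). Another is $\beta_n=1/2$ with $\theta_n=O(n^{-1/2-\varepsilon})$, provided $C$ is bounded and $\|T^{n+1}x_n-T^nx_n\|=O(1/n)$ (Theorem 3.2).
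4. The answer to the question of Tan and Xu is negative for every weight sequence with $\sum\beta_n(1-\beta_n)=\infty$. For $\beta_n=1/3$, weak convergence can fail even with $\theta_n=O(n^{-1/5})$ (Theorem 4.2).

The positive results rest on a Lyapunov function that never increases under high powers of $T$ and is almost convex. It is built from an invariant metric, a classical device for uniformly Lipschitzian mappings (cf. [11]). The logarithm comes from the slow rotation of near-isometries across scales, a phenomenon studied by John [12]. His logarithmic spiral also suggests the example in Theorem 4.1.

Section 2 collects preliminaries. Section 3 contains the convergence theorems, and Section 4 the counterexamples.

## 2. Preliminaries

Let $p\ge2$. The space $E$ is $p$-uniformly convex if and only if there is $\tau>0$ such that
$$\|a\|^p+\tau\|b\|^p\le\tfrac12\big(\|a+b\|^p+\|a-b\|^p\big)\quad\forall a,b\in E;\tag{2.1}$$
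see [13,14]. Hilbert spaces are $2$-uniformly convex, and $L^r$ is $\max\{r,2\}$-uniformly convex for $1<r<\infty$.

If $E$ is uniformly smooth, then the duality mapping $J=\nabla(\|\cdot\|^p/p)$ is uniformly continuous on bounded sets, and
$$\|a+b\|^p\le\|a\|^p+p\langle J(a+b),b\rangle.\tag{2.2}$$

We use two elementary facts about real sequences.

**Lemma 2.1.** (i) Suppose $a_{n+1}\le(1+\delta_n)a_n-c_n+b_n$, where all terms are nonnegative and $\sum(\delta_n+b_n)<\infty$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.

(ii) Suppose $a_{n+1}\le(1-\alpha_n)a_n+\varepsilon\alpha_n$ for large $n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Then $\limsup a_n\le\varepsilon$.

The next lemma is the usual argument of Opial [15].

**Lemma 2.2.** Let $E$ be a Hilbert space. If $x_n-Tx_n\to0$ and $\lim\|x_n-z\|$ exists for every $z\in F$, then $\{x_n\}$ converges weakly to a point of $F$.

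**Proof.** Suppose $x_{n_j}\rightharpoonup y$ and $\|x_{n_j}-y\|\to R$. For fixed $m$ we have $x_n-T^mx_n\to0$, so
$$R^2+\|y-T^my\|^2=\lim_j\|x_{n_j}-T^my\|^2\le(1+\theta_m)^2R^2.$$
Hence $T^my\to y$, and $y\in F$. If $y,y'$ are two weak cluster points, then $\langle x_n,y-y'\rangle$ converges, which forces $y=y'$. ∎

The following lemma identifies the limit of Halpern's iteration. We include a proof along the lines of [7,16].

**Lemma 2.3.** Let $E$ be uniformly smooth and $p$-uniformly convex, and let $u\in C$. There is a unique $z\in F$, denoted by $Qu$, such that
$$\limsup_{n\to\infty}\langle J(x_n-z),u-z\rangle\le0$$
for every bounded sequence $\{x_n\}\subset C$ with $x_n-Tx_n\to0$.

**Proof.** For $j\ge2$, choose $m=m(j)$ with $\theta_m\le j^{-2}$ and put $U_j=(T^m+T^{m+1})/2$. By the contraction principle there is $z_j\in C$ with $z_j=u/j+(1-1/j)U_jz_j$.

For $y\in F$ one gets $\|z_j-y\|\le2\|u-y\|$, so $z_j-U_jz_j\to0$. By (2.1),
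$$\|U_jz_j-y\|^p+\tau2^{-p}\|T^mz_j-T^{m+1}z_j\|^p\le(1+j^{-2})^p\|z_j-y\|^p.$$
Thus $z_j-T^mz_j\to0$ and $z_j-T^{m+1}z_j\to0$, whence $z_j-Tz_j\to0$. Since $z_j-u=(j-1)(U_jz_j-z_j)$, every $x\in C$ satisfies
$$\langle J(z_j-x),z_j-u\rangle\le j^{-1}\|z_j-x\|^p+j\|z_j-x\|^{p-1}\|U_jx-x\|.\tag{2.3}$$

Fix a free ultrafilter $\mathcal U$ and put $g(x)=\lim_{\mathcal U}\|z_j-x\|^p$. By (2.1), all minimizing sequences of $g$ on $C$ converge to one point $z$. Since $g(T^kz)\le(1+\theta_k)^pg(z)$, we have $T^kz\to z$, so $z\in F$.

Minimality of $z$ on the segment $[z,u]$, inequality (2.2) and the uniform continuity of $J$ give $\lim_{\mathcal U}\langle J(z_j-z),u-z\rangle\le0$. Adding (2.3) with $x=z$ yields $\lim_{\mathcal U}\|z_j-z\|=0$. Now put $x=x_n$ in (2.3), let $n\to\infty$, and then pass to the limit along $\mathcal U$. This gives the required inequality.

Finally, if $z$ and $z'$ both have this property, testing each with the other gives $\|z-z'\|^p\le0$. ∎

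Taking constant sequences shows that $\langle J(y-Qu),u-Qu\rangle\le0$ for all $y\in F$. This is the usual characterization of the sunny nonexpansive retraction, and of the metric projection in Hilbert space.

## 3. Main Results

Throughout this section we assume:

**(C1)** $E$ is $p$-uniformly convex, and $C\subset E$ is nonempty, closed and convex.

**(C2)** $T:C\to C$ satisfies (1.1) with $\theta_n\downarrow0$, and $F\neq\emptyset$.

The letter $K$ denotes constants independent of $n$, which may change from line to line. In Lemmas 3.1 and 3.2 they depend only on $p$ and $\tau$.

Fix $z\in F$ and define
$$d_n(x,y)=\sup\{\|T^mx-T^my\|:m=0\text{ or }m\ge n\}.$$
Then
$$\|x-y\|\le d_{n+1}(x,y)\le d_n(x,y)\le(1+\theta_n)\|x-y\|,$$
and $T^m$ is nonexpansive for $d_n$ when $m\ge n$.

A *chain to $x$* is a sequence $\{y_i\}_{i\ge0}\subset C$ with $y_0=z$ and $y_i\to x$. Define
$$W_n(x)=\inf\sum_{i\ge1}2^{-i}\big(2^id_n(y_{i-1},y_i)\big)^p,$$
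where the infimum is over all chains to $x$. We call the sum the *energy* of the chain.

**Lemma 3.1.** For $x,x'\in C$ the following hold.

(i) $\|x-z\|^p\le W_n(x)\le(1+\theta_n)^p\|x-z\|^p$.

(ii) $W_{n+1}(x)\le W_n(x)$, and $W_n(T^mx)\le W_n(x)$ for $m\ge n$.

(iii) Let $\delta=2^{-L}$ with an integer $L\ge0$, and suppose $\eta:=\theta_n^{1/p}\log(e/\delta)\le1$. Then
$$W_n(x')\le W_n(x)+\delta\sup_w\Big[(1+\theta_n)^p\Big\|w+\frac{x'-x}{\delta}\Big\|^p-\|w\|^p\Big],$$
where the supremum is over all $w$ with $\|w-(x-z)\|\le K\eta\|x-z\|$.

**Proof.** Part (ii) follows from the properties of $d_n$, since $T^m$ maps chains to $x$ to chains to $T^mx$.

Put $k=1+\theta_n$. Take a chain to $x$ of finite energy $\mathcal E$; the straight chain $y_i=x+2^{-i}(z-x)$ is one. Set
$$v_i=2^i(y_i-y_{i-1}),\qquad w_i=2^i(x-y_i),\qquad e_i=\sum_{j>i}2^{i-j}\big(2^jd_n(y_{j-1},y_j)\big)^p.$$
Then $w_0=x-z$, $e_0=\mathcal E$ and $w_i=\sum_{j>i}2^{i-j}v_j$. From these identities and Jensen's inequality,
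$$w_{i-1}=\tfrac12(v_i+w_i),\qquad e_{i-1}\ge\tfrac12(\|v_i\|^p+e_i),\qquad e_i\ge\|w_i\|^p.\tag{3.1}$$

Keep $y_0,\dots,y_i$ and replace $y_j$, for $j>i$, by $x'+2^{i-j}(y_i-x')$. This is a chain to $x'$, so
$$W_n(x')\le\mathcal E+2^{-i}\big(k^p\|w_i+2^i(x'-x)\|^p-e_i\big).\tag{3.2}$$
Part (i) follows from (3.1) and (3.2) with $i=0$ and $x'=x$.

For (iii), suppose $\mathcal E\le W_n(x)+\varepsilon$. Then (3.2) with $x'=x$ gives $e_i\le k^p\|w_i\|^p+2^i\varepsilon$. Together with (3.1) and (2.1), this yields
$$k^p\|w_{i-1}\|^p+2^{i-1}\varepsilon\ge\tfrac12\big(\|v_i\|^p+\|w_i\|^p\big)\ge\|w_{i-1}\|^p+\tau\|w_i-w_{i-1}\|^p.\tag{3.3}$$
Put $\sigma=((k^p-1)/\tau)^{1/p}$, so that $\sigma\le K\theta_n^{1/p}$. For $1\le i\le L$ we obtain
$$\|w_i-w_{i-1}\|\le\sigma\|w_{i-1}\|+(2^L\varepsilon/\tau)^{1/p}.$$
Therefore, as $\varepsilon\to0$,
$$\|w_L-w_0\|\le\big((1+\sigma)^L-1\big)\|w_0\|+o(1)\le K\eta\|x-z\|+o(1).$$
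Apply (3.2) with $i=L$, use $e_L\ge\|w_L\|^p$, and let $\varepsilon\to0$. ∎

The next lemma replaces the customary error $\theta_n$ per step by an error that carries the step size as a factor.

**Lemma 3.2.** Let $0<\lambda\le1$, and suppose $\eta:=\theta_n^{1/p}\log(e/\lambda)\le1$. Then for all $x,y\in C$,
$$W_n\big((1-\lambda)x+\lambda y\big)\le(1-\lambda)W_n(x)+\lambda\|y-z\|^p+K\lambda\eta\big(W_n(x)+\|y-z\|^p\big).$$

**Proof.** Choose $\delta=2^{-L}\in[\lambda,2\lambda)$ and put $t=\lambda/\delta\le1$. Apply Lemma 3.1(iii) with $x'=x+\lambda(y-x)$. The vector $w+(x'-x)/\delta$ lies within $K\eta\|x-z\|$ of $(1-t)(x-z)+t(y-z)$. By convexity of $\|\cdot\|^p$ and $\theta_n\le\eta$, the supremum is at most
$$t\big(\|y-z\|^p-\|x-z\|^p\big)+K\eta\big(\|x-z\|^p+\|y-z\|^p\big).$$
Multiply by $\delta<2\lambda$ and use Lemma 3.1(i). ∎

For any sequence $\{x_n\}\subset C$ we write
$$X_n=T^nx_n,\qquad h_n=\|x_n-X_n\|,\qquad a_n=W_n(x_n).$$
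By Lemma 3.1,
$$\|X_n-z\|^p\le W_n(X_n)\le a_n,\qquad\|x_n-z\|^p\le a_n\le(1+\theta_n)^p\|x_n-z\|^p.\tag{3.4}$$

In Algorithm 1.1 we have $\|x_n-x_{n-1}\|+\|x_n-X_{n-1}\|=h_{n-1}$. Hence, for $n\geq2$,
$$\|x_n-Tx_n\|\le h_n+(1+\theta_1)\|T^{n-1}x_n-x_n\|\le h_n+(1+\theta_1)^2h_{n-1}.\tag{3.5}$$

We begin with weak convergence.

**Theorem 3.1.** Let $E$ be a Hilbert space. Let $\{\beta_n\}\subset(0,1/2]$ be nonincreasing with $\sum\beta_n=\infty$, and put $\eta_n=\sqrt{\theta_n}\log(e/\beta_n)$. If $\eta_n\to0$ and $\sum\beta_n\eta_n^2<\infty$, then the sequence generated by Algorithm 1.1 converges weakly to a point of $F$.

**Proof.** Fix $z\in F$ and take $p=2$. For large $n$, apply Lemma 3.1(iii) with $x=X_n$, $x'=x_{n+1}$ and $\delta=2^{-L}\in[2\beta_n,4\beta_n)$. We use $\beta_n/\delta\le1/2$ and the identity
$$2\langle X_n-z,x_n-X_n\rangle=\|x_n-z\|^2-\|X_n-z\|^2-h_n^2.$$
This gives
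$$a_{n+1}\le W_n(X_n)+\beta_n\big(\|x_n-z\|^2-\|X_n-z\|^2\big)-\tfrac12\beta_nh_n^2+K\beta_n\big(\eta_n\sqrt{a_n}\,h_n+\theta_na_n\big).$$
The difference in parentheses is at most $a_n-W_n(X_n)+K\theta_na_n$. By (3.4) and Young's inequality,
$$a_{n+1}\le(1+K\beta_n\eta_n^2)a_n-\tfrac14\beta_nh_n^2.$$
Lemma 2.1(i) and (3.4) show that $\lim\|x_n-z\|$ exists and $\sum\beta_nh_n^2<\infty$.

Put $\varrho_n=d_n(x_n,Tx_n)$. By (3.5) and the monotonicity of $\{\beta_n\}$, we have $\sum\beta_n\varrho_n^2<\infty$. Thus $\liminf\varrho_n=0$. Moreover,
$$\varrho_{n+1}\le d_n(T^nx_n,T^nTx_n)+K\|x_{n+1}-X_n\|\le\varrho_n+K\beta_nh_n.$$
Hence $\varrho_{n+1}^2\le\varrho_n^2+K\beta_n(\varrho_n^2+h_n^2)$, so $\{\varrho_n\}$ converges. Its limit must be $0$, and Lemma 2.2 applies. ∎

For a constant weight, the series condition in Theorem 3.1 is Schu's condition. The next theorem goes beyond it for the weight $1/2$, under a quantitative form of the regularity assumption in [1].

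**Theorem 3.2.** Let $E$ be a Hilbert space, let $C$ be bounded, and let $\theta_n=O(n^{-a})$ for some $a>1/2$. Suppose that the sequence generated by Algorithm 1.1 with $\beta_n=1/2$ satisfies $\|T^{n+1}x_n-T^nx_n\|=O(1/n)$. Then it converges weakly to a point of $F$.

**Proof.** Choose $b$ with $\max\{0,1-a\}<b<1/2$. Put $v_n=X_n-x_n$ and $q_n=v_{n+1}-v_n$. Then
$$x_{n+2}=X_n+\tfrac12q_n,\qquad X_{n+1}-X_n=v_{n+1}-\tfrac12v_n=\tfrac12(v_{n+1}+q_n).$$

We have $\|X_{n+1}-X_n\|\le(1+\theta_n)h_n/2+K/n$. Squaring and expanding the left side gives
$$\|q_n\|^2\le h_n^2-h_{n+1}^2+K\big(\theta_nh_n^2+h_n/n+n^{-2}\big).$$
Multiply by $n^b$ and sum by parts. Note that $n^b-(n-1)^b\to0$ and $n^b\theta_n\to0$. Also, $n^{b-1}h_n\le n^{-c}h_n^2+n^{2b+c-2}$, where we fix $0<c<1-2b$. We obtain a sequence $\varepsilon_n\to0$ such that
$$\sum_{n\le N}n^b\|q_n\|^2\le K+\sum_{n\le N}\varepsilon_nh_n^2\quad\forall N.\tag{3.6}$$

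Fix $z\in F$. For large $n$, Lemma 3.1(iii) with $x=X_n$, $x'=x_{n+2}$ and $\delta\in[n^{-b},2n^{-b})$ gives, after Young's inequality,
$$a_{n+2}\le a_n+\langle X_n-z,q_n\rangle+K\big(n^{-b}\theta_n\log^2n+n^b\|q_n\|^2\big).$$
With $c_n=\langle X_n-z,v_n\rangle$, we have
$$\langle X_n-z,q_n\rangle=c_{n+1}-c_n-\tfrac12\langle v_{n+1}+q_n,v_{n+1}\rangle\le c_{n+1}-c_n-\tfrac14h_{n+1}^2+\tfrac14\|q_n\|^2.$$
Thus the bounded sequence $\Gamma_n=a_n+a_{n+1}-c_n$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-\tfrac14h_{n+1}^2+K\big(n^{-a-b}\log^2n+n^b\|q_n\|^2\big).$$

Since $a+b>1$, summation and (3.6) give $\sum h_n^2<\infty$. Then (3.6) gives $\sum n^b\|q_n\|^2<\infty$, so $\{\Gamma_n\}$ converges. Because $h_n\to0$, we have $c_n\to0$ and, by (3.4), $a_{n+1}-a_n\to0$. Therefore $\lim\|x_n-z\|$ exists. Now apply (3.5) and Lemma 2.2. ∎

We turn to strong convergence. The following scheme reduces to Algorithm 1.2 when $\beta_n=0$.

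**Algorithm 3.1.** *Initialization:* Choose $u,x_1\in C$, $\alpha_n>0$ and $\beta_n\ge0$ such that
$$\alpha_n+\beta_n\le1,\qquad\alpha_n+\beta_n\to0,\qquad\sum\alpha_n=\infty.$$
*Iterations:* Compute
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)T^nx_n.$$

**Theorem 3.3.** Let $E$ be uniformly smooth and $p$-uniformly convex, and suppose that
$$\Big(1+\frac{\beta_n}{\alpha_n}\Big)\theta_n^{1/p}\log\frac e{\alpha_n}\to0.\tag{3.7}$$
Then the sequence generated by Algorithm 3.1 is bounded. It converges strongly to $Qu$ under either of the following conditions:

(a) $T^{n+1}x_n-T^nx_n\to0$;

(b) $\beta_n>0$ and $\alpha_n/\min\{\beta_n,\beta_{n+1}\}\to0$.

**Proof.** Take $z=Qu$ and put $c=2^{1-p}\tau$. The proof has three claims.

**Claim 1.** *Fix $\kappa\in(0,1]$ and put $y_n'=(1-\kappa)X_n+\kappa u$. Then*
$$a_{n+1}\le\Big(1-\frac{\alpha_n}\kappa\Big)a_n+\frac{\alpha_n}\kappa\|y_n'-z\|^p-c\beta_nh_n^p+o(\alpha_n)\big(a_n+\|u-z\|^p\big).\tag{3.8}$$

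Put $\lambda_n=\alpha_n/\kappa+2\beta_n$, which is at most $1$ for large $n$. Then $x_{n+1}=(1-\lambda_n)X_n+\lambda_ny_n$, where
$$y_n=\frac{\alpha_n}{\kappa\lambda_n}\,y_n'+\frac{2\beta_n}{\lambda_n}\cdot\frac{x_n+X_n}2\in C.$$
By convexity, (2.1) and (3.4), we have $\|y_n-z\|^p\le a_n+\|u-z\|^p$ and
$$\lambda_n\|y_n-z\|^p\le\frac{\alpha_n}\kappa\|y_n'-z\|^p+2\beta_na_n-c\beta_nh_n^p.$$
Since $\lambda_n\ge\alpha_n$, condition (3.7) gives $\lambda_n\theta_n^{1/p}\log(e/\lambda_n)=o(\alpha_n)$. The claim follows from Lemma 3.2 with $x=X_n$, together with $a_{n+1}\le W_n(x_{n+1})$ and $W_n(X_n)\le a_n$.

**Claim 2.** *The sequence $\{x_n\}$ is bounded. For every $\varepsilon>0$ and all large $n$,*
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n(s_n+2\varepsilon)-c\beta_nh_n^p,\tag{3.9}$$
*where $s_n=p\langle J(X_n-z),u-z\rangle$.*

With $\kappa=1$, inequality (3.8) gives, for large $n$,
$$a_{n+1}\le\big(1-\tfrac12\alpha_n\big)a_n+\tfrac32\alpha_n\|u-z\|^p.$$
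So $\{a_n\}$, $\{x_n\}$ and $\{X_n\}$ are bounded. By (2.2) and the uniform continuity of $J$, we can fix $\kappa$ so small that, for all $n$,
$$\|y_n'-z\|^p\le(1-\kappa)a_n+p\kappa\langle J(y_n'-z),u-z\rangle\le(1-\kappa)a_n+\kappa(s_n+\varepsilon).$$
Substituting this into (3.8) proves (3.9).

**Claim 3.** *We have $a_n\to0$.*

Under (a), $X_n-TX_n\to0$, so $\limsup s_n\le0$ by Lemma 2.3. The claim follows from (3.9) and Lemma 2.1(ii).

Assume (b). Since $x_{n+1}-X_n\to0$,
$$\|X_n-TX_n\|\le\|X_n-x_{n+1}\|+h_{n+1}+\|T^{n+1}x_{n+1}-T^{n+1}x_n\|\le K(h_n+h_{n+1})+o(1).$$
Hence there is $M$, depending on $\varepsilon$, such that
$$s_n\le\varepsilon+M(h_n^p+h_{n+1}^p)$$
for large $n$. Otherwise, since $\{s_n\}$ is bounded, we would have $s_n>\varepsilon$ and $h_n+h_{n+1}\to0$ along a subsequence, contradicting Lemma 2.3.

For large $n$ we have $M\alpha_n\le\frac c2\min\{\beta_n,\beta_{n+1}\}$. By (3.9), the numbers $b_n=a_n-\frac c2\beta_nh_n^p$ therefore satisfy
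$$b_{n+1}\le(1-\alpha_n)b_n+3\varepsilon\alpha_n.$$
Since $a_n-b_n\to0$, Lemma 2.1(ii) gives $\limsup a_n\le3\varepsilon$. As $\varepsilon$ is arbitrary, the claim holds, and $x_n\to z$ by (3.4). ∎

**Remark 3.1.** Suppose $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\theta_n\log^pn\to0$. Then (3.7) and (b) both hold if $\beta_n/\alpha_n\to\infty$ slowly enough. With such weights, no regularity assumption is needed.

**Corollary 3.1.** Let $E$ be a Hilbert space or $L^r(\mu)$ with $1<r<\infty$. If $\theta_n\log^2(1/\alpha_n)\to0$ and $T^{n+1}x_n-T^nx_n\to0$, then the sequence generated by Algorithm 1.2 converges strongly to $Qu$.

**Proof.** Only $L^r$ with $r>2$ needs an argument. Take $p=r$ and put $M(t)=|t|^{p/2}\operatorname{sgn}t$. For real $a,b$, homogeneity and Taylor's formula give
$$K^{-1}|b|^p\le|M(a+b)-M(a)|^2\le K(|a|+|b|)^{p-2}b^2\le K'\Big(\frac{|a+b|^p+|a-b|^p}2-|a|^p\Big).$$
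Apply this pointwise in place of (2.1) in (3.3), and note that $\|M(w)\|_2^2=\|w\|_p^p$. As $\varepsilon\to0$, we get
$$\|M(w_i)-M(w_{i-1})\|_2\le K\sqrt{\theta_n}\,\|M(w_{i-1})\|_2+o(1).$$
Sum in $L^2$ and use the first scalar inequality. When $\theta_n\log^2(e/\delta)\le1$, this yields
$$\|w_L-w_0\|_p^p\le K\theta_nL^2\|w_0\|_p^p+o(1).$$
Thus Lemma 3.1(iii) holds with $\eta=(\theta_n\log^2(e/\delta))^{1/p}$. The proofs of Lemma 3.2 and Theorem 3.3 then apply with this quantity. ∎

## 4. Sharpness and Counterexamples

We first show that the logarithmic condition is sharp.

**Theorem 4.1.** Let $0<a\le1$, $\alpha_n=(n+1)^{-a}$ and $0<\varepsilon\le1$. There exist a compact convex set $C\subset\mathbf R^3$, a point $u\in C$ and a mapping $T:C\to C$ with the following properties:

(i) $T$ satisfies (1.1) with $\theta_n=\varepsilon^2/\log^2(n+e)$;

(ii) $T^n$ converges uniformly on $C$;

(iii) Algorithm 1.2 with $x_1=u$ converges to a fixed point different from $Qu$.

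**Proof.** Let $C=\{v\in\mathbf C:|v|\le1\}\times[0,\varepsilon]$, and let $q(t)=\varepsilon/\log t$ for $t\ge e$. Define $\rho:[0,\varepsilon]\to[0,\varepsilon]$ by $\rho(q(t))=q(t+1)$ and $\rho(0)=0$. Since $q$ is convex and decreasing, $\rho$ is increasing and nonexpansive. Also, $\rho^m\le R_m:=q(m+e)$.

Put $\vartheta=a\varepsilon/8$. For $s>0$ and $r\ge0$, define
$$\varphi(s,r)=\min\{\vartheta,\ r\log_+(r/s)\},\qquad\Phi(s,r)=\big(se^{-i\varphi(s,r)},r\big),$$
and put $\Phi(0,r)=(0,r)$. Set $T(v,r)=\Phi(|v|,\rho(r))$. Then
$$T^m(v,r)=\Phi(|v|,\rho^m(r)),\qquad F=[0,1]\times\{0\}.$$

Almost everywhere, $s|\partial_s\varphi|\le r$ and $s|\partial_r\varphi|\le r$. The second bound uses $s(1+\log(r/s))\le r$ for $s\le r$. Hence
$$|d\Phi|^2=ds^2+dr^2+s^2d\varphi^2\le(1+2r^2)(ds^2+dr^2).$$
So $\Phi$ is $(1+R_m^2)$-Lipschitz on $[0,1]\times[0,R_m]$, which proves (i). Also, $\|T^m(v,r)-(|v|,0)\|\le R_m^2+R_m$, which proves (ii).

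Put $t_n=e+n(n+1)/2\le4n^2$. Choose $\lambda\in(0,1)$ so small that
$$\lambda n^{-a/2}\le q(t_n)\,t_n^{-a/8}=q(t_n)e^{-\vartheta/q(t_n)}\quad\forall n\ge1.\tag{4.1}$$
Let $u=(i\lambda e^{-i\vartheta},\varepsilon)$. Then $Qu=(\lambda\sin\vartheta,0)\ne0$.

Write $x_n=(v_n,r_n)$ and $\tilde r_n=\rho^n(r_n)$. We have $\tilde r_1=q(t_1)$ and $r_{n+1}\ge\tilde r_n$, so $\tilde r_n\ge q(t_n)$ by induction.

We claim that $|v_n|\le\lambda n^{-a/2}$ for all $n$. This holds for $n=1$. Suppose it holds for $n$. Since $r\mapsto re^{-\vartheta/r}$ is increasing, (4.1) gives $T^nx_n=(|v_n|e^{-i\vartheta},\tilde r_n)$. Therefore
$$|v_{n+1}|^2=\alpha_n^2\lambda^2+(1-\alpha_n)^2|v_n|^2\le\lambda^2\big(\alpha_n^2+(1-\alpha_n)^2n^{-a}\big)\le\lambda^2\alpha_n.$$
The last step uses $(1-\alpha_n)n^{-a}\le\alpha_n$, which follows from $(n+1)^a\le n^a+1$. This proves the claim.

Finally, $r_{n+1}\le\alpha_n\varepsilon+R_n\to0$. Thus $x_n\to0\neq Qu$. ∎

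Every $L^r[0,1]$ contains Euclidean $\mathbf R^3$ isometrically, so Corollary 3.1 is sharp in these spaces too.

We now answer the question of Tan and Xu.

**Theorem 4.2.** Let $\{\beta_n\}\subset[0,1]$ satisfy $\sum\beta_n(1-\beta_n)=\infty$. There exist a compact convex set $C\subset\ell^2$, an asymptotically nonexpansive mapping $T:C\to C$ and a point $x_1\in C$ such that the sequence generated by Algorithm 1.1 does not converge weakly, although $T^{n+1}x_n-T^nx_n\to0$. If $\beta_n=1/3$, one can take $\theta_n\le2n^{-1/5}$.

**Proof.** Put $\gamma_n=1-\beta_n$. A *block of size $r$ and slope $\phi$* consists of:

- a finite-dimensional real Hilbert space;
- a linear operator $A$ on it with $\|A\|<1$;
- a vector $w^1$ with $|w^1|\le r$;
- a $\phi$-Lipschitz real function $b$ that vanishes on $\{|w|\le10\phi\}$.

Its trajectory and its *drifts* are
$$w^{n+1}=\beta_nw^n+\gamma_nA^nw^n,\qquad D_n=\gamma_n\big[b(w^n)-b(A^nw^n)\big].$$
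Since $\sum\gamma_n=\infty$, we have $w^n\to0$, so $D_n=0$ for large $n$. Call the block *effective* if $|\sum_{n\le N}D_n|\ge1$ for some $N$.

**Claim 1.** *If $0<r\le1$ and $0<\phi\le r/40$, there is an effective block of size $r$ and slope $\phi$.*

Call $\omega$ *good* if $\sum\beta_n\gamma_n|e^{in\omega}-1|^2=\infty$. Almost every $\omega\in(0,1)$ is good. Otherwise the series would be bounded on a set of positive measure. Integrating over that set and using the Riemann–Lebesgue lemma would give $\sum\beta_n\gamma_n<\infty$.

For good $\omega$, define $v_1=1$ and $v_{n+1}=(\beta_n+\gamma_ne^{in\omega})v_n$. Then $|v_n|\downarrow0$, because
$$|v_{n+1}|^2=\big(1-\beta_n\gamma_n|e^{in\omega}-1|^2\big)|v_n|^2.$$
Let $\chi(t)=\min\{1,(4t-1)_+\}$ and $g(v)=\chi(|v|)(|v|-\operatorname{Re}v)$. The function $g$ is $6$-Lipschitz. It lies in $[0,2]$ on the unit disc, and vanishes at $1$ and on $\{|v|\le1/4\}$. With $\chi_n=\chi(|v_n|)$, summation by parts gives
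$$\begin{aligned}\sum_n\gamma_n\big[g(v_n)-g(e^{in\omega}v_n)\big]&=\sum_n\chi_n\operatorname{Re}(v_{n+1}-v_n)\\&=-1+\sum_{n\ge2}(\chi_{n-1}-\chi_n)\operatorname{Re}v_n\le-\tfrac12.\end{aligned}\tag{4.2}$$
Indeed, the differences $\chi_{n-1}-\chi_n$ are nonnegative, sum to $1$, and vanish unless $|v_n|<1/2$.

Fix an integer $\ell$. Choose good numbers $\omega_1,\dots,\omega_\ell$ and integers $0=N_0<N_1<\dots<N_\ell$ inductively, so that the corresponding sequences $v_n^j$ satisfy:

- $|v_n^j|\le1/4$ for $n>N_j$;
- $g(v^j_n)$ and $g(e^{in\omega_j}v_n^j)$ are at most $1/(16N_{j-1})$ for $n\le N_{j-1}$, when $j\ge2$.

The second requirement holds when $\omega_j$ is small enough.

Consider the drifts of the function $G(v^1,\dots,v^\ell)=\max_jg(v^j)$. On $(N_{j-1},N_j]$, earlier coordinates contribute zero, and later ones change each drift by at most $1/(16N_j)$. The terms $n\le N_{j-1}$ of (4.2) for coordinate $j$ total at most $1/16$ in absolute value. Hence the drifts of $G$ on this interval sum to at most $-3/8$.

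On $\mathbf R\oplus\mathbf C^\ell$, put $t=r/(2\sqrt\ell)$ and define
$$A_0=\operatorname{diag}(1,e^{i\omega_1},\dots,e^{i\omega_\ell}),\qquad w^1=(r/2,t,\dots,t),$$
$$b(s,v)=\phi\min\big\{\tfrac t6G(v/t),\ (s-10\phi)_+\big\}.$$
Along the trajectory of $A_0$, the minimum is always attained by its first entry, since $t/3\le r/4\le r/2-10\phi$. So the drifts up to $N_\ell$ sum to at most $-\phi r\sqrt\ell/32$, which is below $-2$ for large $\ell$. By continuity, $A=(1-\epsilon)A_0$ gives an effective block for small $\epsilon>0$.

**Claim 2.** *Let $\beta_n=1/3$ and $0<r\le1$. There is an absolute constant $K_0$ such that, for all large integers $M$, there is an effective block of size $r$ and slope $\phi=K_0/(r\sqrt M)$ with $\|A\|=e^{-1/M^2}$.*

Put $h=M^{-1/2}$. On $\mathbf C$, take $A=\exp(-h^4+ih^3)$ and $w^1=r$. Write $w^k=re^{-u_k+i\psi_k}$ and $t_k=k/M$, so that $A^k=\exp(-t_kh^2+it_kh)$. For $k\le3M$, the expansion $\log(\frac13+\frac23e^\zeta)=\frac23\zeta+\frac19\zeta^2+O(|\zeta|^3)$ gives
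$$u_{k+1}-u_k=\big(\tfrac23t_k+\tfrac19t_k^2\big)h^2+O(h^3),\qquad\psi_{k+1}-\psi_k=\tfrac23t_kh+O(h^3).$$
Below, $c$ denotes positive absolute constants. The first formula shows that $|w^k|\ge cr$ for $k\le3M$.

Let $P=\{A^kw^k:k\ge1\}$ and $M\le n\le2M$. We show that $\operatorname{dist}(w^n,P)\ge crh$. Put $\ell=\lfloor\sqrt M/10\rfloor$.

- For $k=n\pm\ell$, we have $\mp\log(|A^kw^k|/|w^n|)\ge ch$. Since $|A^kw^k|$ is nonincreasing in $k$, this handles all $k$ with $|k-n|\ge\ell$.
- For $|k-n|\le\ell$, the phase difference $\psi_k+t_kh-\psi_n$ increases with $k$ and has modulus at most $1$. It equals $-t_nh/3+O(h^3)$ at $k=n-2$, and $t_nh/3+O(h^3)$ at $k=n-1$. So its modulus is always at least $h/4$.

Now put
$$b(w)=\phi\min\{\operatorname{dist}(w,P),\ (|w|-10\phi)_+\}.$$
Since $b$ vanishes on $P$, all drifts are nonnegative. For large $M$, those with $M\le n\le2M$ sum to at least $c\phi Mrh=cK_0$. Choosing $K_0$ large proves the claim.

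**Choice of the blocks.** Start with $n_1=1$. Given $n_j$, choose an effective block $(H_j,A_j,w_j^1,b_j)$ of size $2^{-j}$ and slope $\phi_j\le2^{-j-4}/n_j$. Its drifts $D_{j,n}$ satisfy $|D_{j,n}|\le\phi_j$.

After changing the sign of $b_j$ if necessary, there is $m_j$ with $(-1)^j\sum_{n\le m_j}D_{j,n}\ge1$. Necessarily $m_j\ge n_j$. Choose $n_{j+1}>m_j$ so that $D_{j,n}=0$ for $n\ge n_{j+1}$. The total drift $\mathbf D_n=\sum_jD_{j,n}$ then satisfies
$$(-1)^j\sum_{n=n_j}^{m_j}\mathbf D_n\ge1-\sum_{k\ge j}2^{-k-4}\ge\tfrac12.\tag{4.3}$$

In $\bigoplus H_j$, put $B=\{w:|w_j|\le2^{-j}\ \forall j\}$ and define
$$A=\bigoplus A_j,\qquad b(w)=\sum_jb_j(w_j),\qquad\Delta_m(w)=|w|^2-|A^mw|^2.$$
Let $\pi$ be the projection of $\mathbf R$ onto $[-1,1]$. On the compact convex set $C=[-2,2]\times B$, define
$$T(\zeta,w)=\big(e^{-\Delta_1(w)/4}\pi(\zeta+b(w))-b(Aw),\ Aw\big).$$
Then $T(C)\subset C$ and $F=[-1,1]\times\{0\}$. By induction,
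$$T^m(\zeta,w)=\big(e^{-\Delta_m(w)/4}\pi(\zeta+b(w))-b(A^mw),\ A^mw\big).\tag{4.4}$$

**Claim 3.** *The mapping $T$ satisfies (1.1) with $\theta_m=2\sum_{j\in I_m}\phi_j$, where $I_m=\{j:\|A_j^m\|>10\phi_j\}$.*

Differentiate (4.4) almost everywhere along a segment in $C$ with velocity $(\dot\zeta,\dot w)$. Write $\Delta=\Delta_m(w)$ and $\Delta'=\Delta_m(\dot w)$.

For $j\notin I_m$, the term $b_j(A_j^mw_j)$ vanishes and $\|A_j^m\|\le1/2$. Moreover, the derivative of $b_j(w_j)$ is at most $|w_j||\dot w_j|/10$ in modulus, because $b_j$ vanishes where $|w_j|\le10\phi_j$. By Cauchy–Schwarz, these derivatives total at most $\frac2{15}\sqrt{\Delta\Delta'}$.

Since $\Delta_m$ is a nonnegative quadratic form, its derivative is at most $2\sqrt{\Delta\Delta'}$ in modulus. The indices in $I_m$ contribute at most $\theta_m|\dot w|$. So the first coordinate of (4.4) has speed at most
$$e^{-\Delta/4}\Big(|\dot\zeta|+\tfrac{19}{30}\sqrt{\Delta\Delta'}\Big)+\theta_m|\dot w|\le\sqrt{\dot\zeta^2+\Delta'}+\theta_m|\dot w|.$$
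Here we used Cauchy–Schwarz and $1+(19/30)^2\Delta\le e^{\Delta/2}$. Since $\Delta'+|A^m\dot w|^2=|\dot w|^2$, inequality (1.1) follows. Each $j$ eventually leaves $I_m$, so $\theta_m\downarrow0$.

If $\beta_n=1/3$, use the blocks of Claim 2. Take $M_j$ so large that, in addition, $\phi_j\le2^{-j}M_j^{-9/20}$ and $\exp(-M_j^{1/4})\le10\phi_j$. Then $j\in I_m$ implies $m<M_j^{9/4}$, and hence $\phi_j\le2^{-j}m^{-1/5}$. Thus $\theta_m\le2m^{-1/5}$.

**Claim 4.** *The iterates starting from $x_1=(0,(w_j^1)_j)$ do not converge weakly.*

Write $x_n=(\zeta_n,w^n)$ and $s_n=\zeta_n+b(w^n)$. The components of $w^n$ are the block trajectories, so $w^n\to0$. By (4.4), $\operatorname{dist}(T^nx_n,F)\to0$, and hence $T^{n+1}x_n-T^nx_n\to0$. Moreover,
$$\zeta_{n+1}-\zeta_n=\mathbf D_n+\gamma_n\big(\pi(s_n)-s_n\big)+\epsilon_n,$$
where
$$|\epsilon_n|\le\tfrac14\gamma_n\Delta_n(w^n)\le\tfrac14\big(|w^n|^2-|w^{n+1}|^2\big).$$
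In particular, $\sum|\epsilon_n|<\infty$.

Suppose $\zeta_n\to\zeta$. If $\zeta\ge0$, then $\pi(s_n)\le s_n$ for large $n$. Hence $\liminf_j\sum_{n=n_j}^{m_j}\mathbf D_n\ge0$, contradicting (4.3) for odd $j$. If $\zeta\le0$, the symmetric argument contradicts (4.3) for even $j$. Therefore $\{\zeta_n\}$ diverges. ∎

**Remark 4.1.** In Hilbert space, Algorithm 3.1 of [1] reduces to Algorithm 1.1 when $A_1=A_2=0$, $S_1=T$, $S_2=I$ and $\epsilon_n=0$. Our mapping $T$ is Bregman relatively asymptotically nonexpansive in the sense of [1], by (1.1) and the proof of Lemma 2.2. So the summability hypothesis cannot be deleted from [1, Theorem 3.1], even though the boundedness and regularity hypotheses there are satisfied.

## 5. Conclusions

For Halpern's iteration with polynomial steps and asymptotic regularity, the critical decay of $\theta_n$ is $1/\log^2n$, both in Hilbert space and in $L^r[0,1]$, $1<r<\infty$. For Schu's iteration in Hilbert space, $\theta_n\to0$ alone is insufficient whenever $\sum\beta_n(1-\beta_n)=\infty$, while summability can be relaxed in the settings of Theorems 3.1 and 3.2.

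Our positive results use the two-point inequality (1.1), so they do not cover the larger Bregman relative class of [1]. We have not determined the exact threshold for Schu's iteration. In particular, we do not know whether the regularity assumption in Theorem 3.2 can be removed.
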